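# SUBSPACE COMPARISON FOR CONVEX CONES AND THE THRESHOLD OF POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be a closed convex cone in $R^n$ with conic intrinsic volumes $v_0,\dots,v_n$, and rotate it uniformly at random. We prove that it meets any given Borel subset of the unit sphere at least as often as a uniformly random subspace whose dimension is $k$ with probability $v_k$. The conic kinematic formula thus survives as an inequality when one of its two cones is replaced by an arbitrary Borel set. Among the consequences are a comparison of optimal values for every continuous objective and a Borsuk–Ulam theorem on cones. For the set on which a quadratic form is nonpositive, the inequality can be reversed up to a factor of two. This locates the threshold for a symmetric matrix $A$ to be positive definite on the rotated cone. Within a window of order $\sqrt n$, it occurs where the statistical dimension of $K$ equals the supremum of $\operatorname{tr}A(A+\theta I)^{-1}$ over the $\theta>0$ that make $A+\theta I$ positive definite.

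AMS Subject Classifications: 52A22, 15A63, 60D05, 90C26

Key Words: Convex cones, positive definite matrices, kinematic formula, nonconvex optimization

## 1. INTRODUCTION

Han and Mangasarian [8] showed that a nonsingular symmetric matrix $A$ is positive definite as soon as it is positive definite on some closed convex cone $K$ and $A^{-1}$ is positive semidefinite on the polar cone $K^\circ$. For subspaces this was known from [5]. Their theorem says that a convex cone can do the work of a subspace, although the set it has to avoid, $\{x\ne0 \mid x^TAx\le0\}$, is not convex. It leaves open how far this principle extends, and what the dimension of the subspace being replaced is. We answer both questions for cones in random orientation. The answers use the following standard quantities [2, 9, 15].

**1.1 Definition** Let $g$ be a standard Gaussian vector in $R^n$. For a polyhedral cone $K$, the *intrinsic volume* $v_k(K)$ is the probability that the projection $\Pi_Kg$ lies in the relative interior of a $k$-dimensional face. The $v_k$ extend continuously to all closed convex cones. We write $V_K$ for a random integer with $P(V_K=k)=v_k(K)$. The *statistical dimension* of $K$ is
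$$\delta(K):=EV_K=E\|\Pi_Kg\|^2 .$$

Throughout, $Q$ is a Haar distributed orthogonal matrix and $L_k$ is a uniformly distributed $k$-dimensional subspace. Our principal result, Theorem 2.3, is that for every closed convex cone $K$ and every Borel set $T$ in the unit sphere $S^{n-1}$,
$$P(QK\text{ meets }T)\ \ge\ \sum_{k=0}^n v_k(K)\,P(L_k\text{ meets }T).\tag{1.1}$$

When $T$ generates a closed convex cone other than a subspace, (1.1) is an equality. This is the classical kinematic formula [15], on which Amelunxen, Lotz, McCoy and Tropp [2] based their theory of phase transitions in convex programs. Its usual extensions to nonconvex sets compute an expected Euler characteristic, which does not determine whether an intersection is empty.

We know of three relatives of (1.1). For the orthant, (1.1) follows from Pajor's form of the Sauer–Shelah lemma [14]. A Steiner-type inequality for Euclidean parallel sets of nonconvex sets goes back to Ohmann [13]. For a circular cone and the zero set of an odd map, a sharp bound is given by Gromov's waist inequality [7]. Each of these concerns a particular shape of $K$.

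Our proof distorts $K$ by a Brownian motion on the general linear group. It is known that random linear distortions with a rotation invariant law preserve the expected intrinsic volumes [3]. We show that the Brownian distortion can only lower the probability of meeting $T$, and that in the limit it flattens $K$ into half of a subspace. The computation with products of cutoff functions is in the spirit of the Gaussian comparison inequalities [6, 16]. The sign we need comes from polarity.

The application to positive definiteness involves one more quantity.

**1.2 Definition** A symmetric matrix $A$ is *positive definite on* $K$ if $x^TAx>0$ for all nonzero $x\in K$. Its *critical dimension* is
$$\kappa(A):=\sup\{\operatorname{tr}A(A+\theta I)^{-1}\mid \theta>0,\ A+\theta I\text{ positive definite}\}.$$

We have $0\le\kappa(A)\le n$, and $\kappa(A)$ is the rank of $A$ when $A$ is positive semidefinite. A nonsymmetric matrix is covered by passing to $A+A^T$.

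Section 2 proves (1.1) and draws its consequences for nonconvex programs, conic constraints and odd maps. In Section 3, Theorem 3.1 reverses (1.1) for quadratic forms up to the best possible factor. Theorem 3.3 then shows that positive definiteness on $QK$ is decided, with high probability, by the sign of $\kappa(A)-\delta(K)$ once this difference is large compared with $\sqrt n$. Nothing is assumed about the spectrum of $A$. For positive semidefinite $A$ this is the transition of [2] between a cone and a subspace. For indefinite matrices, related asymptotic results were known for Gaussian matrices on the orthant [11] and, through free probability, for random subspaces (see [4] for the unitary case). The Appendix proves the subspace estimate that we need.

We end with notation and some known facts. The norm is Euclidean for vectors and spectral for matrices, and $K^*:=-K^\circ$. One has $v_k(K^\circ)=v_{n-k}(K)$. By [9, Corollary 4.10], for $t\ge0$,
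$$P(V_K\ge\delta(K)+t)\le e^{-t^2/4n},\qquad P(V_K\le\delta(K)-t)\le e^{-t^2/4n}.\tag{1.2}$$
If $K$ is not a subspace, the conic Crofton formula [2, 15] states that
$$\gamma_j(K):=P(K\cap L_{n-j}\ne\{0\})=2\big(v_{j+1}(K)+v_{j+3}(K)+\cdots\big),\qquad 0\le j\le n.\tag{1.3}$$
For such $K$ put $h_k:=\gamma_{k-1}-\gamma_k$ for $1\le k\le n$, and $h_0=h_{n+1}=0$. The $h_k$ are nonnegative and sum to one. By (1.3) they are continuous on the cones that are not subspaces, and
$$v_k=\tfrac12(h_k+h_{k+1}).\tag{1.4}$$
Finally, $H_k$ denotes a uniformly rotated copy of the half-subspace $R^{k-1}\times R_+\times\{0\}$.

## 2. COMPARISON OF CONES WITH SUBSPACES

Let $B_t$ be an $n\times n$ matrix of independent standard Brownian motions, independent of $Q$. Let $G_t$ solve the Stratonovich equation
$$dG_t=(\circ\, dB_t)\,G_t,\qquad G_0=I .$$
Then $G_t$ is invertible, and $O^TG_tO$ has the law of $G_t$ for each orthogonal $O$. We use one published fact about this process [12]. Its singular values $s_1(t)\ge\dots\ge s_n(t)$ satisfy
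$$t^{-1}\log s_i(t)\to\tfrac12(n+1-2i)\quad\text{almost surely as }t\to\infty.\tag{2.1}$$

In the next two lemmas,
$$K=\{x\mid a_i^Tx\ge0,\ i=1,\dots,m\},\qquad m\ge1,\quad a_i\ne0,\quad \operatorname{int}K\ne\emptyset.\tag{2.2}$$

**2.1 Lemma** Let $K$ satisfy (2.2) and let $T\subset S^{n-1}$. For each $t\ge0$,
$$P(QT\text{ meets }\operatorname{int}K)\ \ge\ P(QG_tT\text{ meets }\operatorname{int}K).$$

**Proof** Since $\operatorname{int}K$ is open, neither event changes when $T$ is replaced by a countable dense subset. By monotone convergence we may therefore assume that $T=\{y_1,\dots,y_N\}$.

Let $\sigma$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\varepsilon>0$, vectors $x$ and matrices $Z$, define
$$\chi(x):=\prod_{i=1}^m\sigma(a_i^Tx/\varepsilon),\qquad F(Z):=\prod_{j=1}^N\big(1-\chi(Zy_j)\big).$$
The gradient of $\chi$ is a nonnegative combination of the $a_i$, and $\chi$ vanishes outside $K$. Thus
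$$\nabla\chi(x)\in K^*\ \text{ for all }x,\qquad \nabla\chi(x)=0\ \text{ for }x\notin K.\tag{2.3}$$

For a matrix $X$ let $D_XF(Z):=\frac{d}{ds}F(e^{sX}Z)|_{s=0}$. Write $D_{ab}$ when $X$ is the matrix unit $E_{ab}$, and put
$$\Delta:=\sum_{a,b}D_{ab}D_{ab},\qquad \Omega:=\sum_{a,b}D_{ab}D_{ba}.$$
The generator of $G_t$ is $\frac12\Delta$, and $\Omega$ is the Casimir operator of the general linear group.

We first bound $\Omega F$ from below. On a function of $x=Zy$, the operator $D_{ab}$ acts as $x_b\,\partial/\partial x_a$. Hence $\Omega$ maps $\chi(Zy)$ to $\rho(Zy)$, where
$$\rho(x):=n\,x^T\nabla\chi(x)+x^T\nabla^2\chi(x)\,x.$$
Put $x_j:=Zy_j$, $w_j:=\nabla\chi(x_j)$ and $f_j:=1-\chi(x_j)\in[0,1]$. The product rule gives
$$\Omega F(Z)=-\sum_j\rho(x_j)\prod_{i\ne j}f_i\ +\ \sum_{j\ne l}(w_j^Tx_l)(w_l^Tx_j)\prod_{i\ne j,l}f_i .$$
A term of the second sum vanishes unless both $w_j$ and $w_l$ are nonzero. In that case (2.3) gives $x_j,x_l\in K$ and $w_j,w_l\in K^*$, so the term is nonnegative. Therefore
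$$\Omega F(Z)\ge-\sum_j|\rho(Zy_j)|.\tag{2.4}$$

The function $\rho$ is a finite sum of products of $\sigma(s)$, $s\sigma'(s)$ and $s^2\sigma''(s)$, evaluated at the numbers $s=a_i^Tx/\varepsilon$. Each product contains a derivative. Thus $\rho$ is bounded uniformly in $x$ and $\varepsilon$, and for each fixed $x$ it vanishes once $\varepsilon$ is small enough.

Now let $u(Z):=E_QF(QZ)$. The tensor $\sum E_{ab}\otimes E_{ba}$ is invariant under simultaneous conjugation, so $\Omega$ commutes with left multiplication by $Q$. This gives
$$\Omega u(Z)=E_Q(\Omega F)(QZ).$$
Moreover $u(OZ)=u(Z)$ for orthogonal $O$, so $D_Xu=0$ for skew-symmetric $X$. It follows that
$$\Delta u-\Omega u=\sum_{a,b}D_{ab}(D_{ab}-D_{ba})u=0 .$$

By Itô's formula and (2.4), the process
$$u(G_t)+\tfrac12\int_0^t\sum_jE_Q|\rho(QG_sy_j)|\,ds$$
is a local submartingale. It is bounded on bounded time intervals, and so it is a submartingale. Consequently
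$$EF(QG_t)\ \ge\ EF(Q)-\tfrac12\int_0^t\sum_jE|\rho(QG_sy_j)|\,ds .$$
Let $\varepsilon\to0$. The integral tends to zero by dominated convergence, and $F(Z)$ tends to the indicator of the event that $ZT$ misses $\operatorname{int}K$. Taking complements proves the lemma. $\square$

The next lemma identifies what remains of the cone after a long time.

**2.2 Lemma** Let $K$ satisfy (2.2) and let $T$ be open in $S^{n-1}$. Then
$$\liminf_{t\to\infty}P(QG_tT\text{ meets }\operatorname{int}K)\ \ge\ \sum_{k=1}^nh_k(K)\,P(H_k\text{ meets }T).$$

**Proof** Let $\Lambda_t=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ contain the singular values of $G_t^{-1}$ in decreasing order. By (2.1), almost surely $\lambda_i/\lambda_{i+1}\to\infty$ for each $i<n$.

The law of $QG_t$ is invariant under orthogonal multiplication on either side. Hence $(QG_t)^{-1}$ has the law of $O\Lambda_tO'$, where $O$ and $O'$ are Haar matrices independent of each other and of the process. With $U:=O'(\operatorname{int}K)$, the probability in the lemma is $P(O\Lambda_tU\text{ meets }T)$.

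Let $W_j:=\{x\mid x_1=\dots=x_j=0\}$, and let $J$ be the least $j$ for which $U\cap W_j=\emptyset$. Since $U$ is nonempty and does not contain $0$, we have $1\le J\le n$. Clearly $P(J>j)\le\gamma_j(K)$. On the other hand, $P(J>j)\ge\gamma_j(K')$ for each cone $K'$ generated by finitely many points of $\operatorname{int}K$. Such cones are not subspaces and they approximate $K$. By continuity $P(J>j)=\gamma_j(K)$, that is,
$$P(J=k)=h_k(K).$$

Choose $z\in U\cap W_{J-1}$. Then $z_J\ne0$, and we scale $z$ so that $z_J=\pm1$. The sign does not depend on the choice of $z$, because $U\cap W_{J-1}$ is convex and misses $W_J$. For any $\xi\in R^{J-1}$ the point
$$z+\sum_{i<J}(\lambda_J/\lambda_i)\,\xi_ie_i$$
lies in the open set $U$ for all large $t$. Its image under $\lambda_J^{-1}\Lambda_t$ tends to $(\xi,z_J,0,\dots,0)$. The positive multiples of these limits are dense in the half-subspace
$$H:=\{x\mid z_Jx_J\ge0,\ x_{J+1}=\dots=x_n=0\}.$$
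Since $T$ is open, if $OH$ meets $T$ then $O\Lambda_tU$ meets $T$ for all large $t$. Given $O'$, the set $OH$ is distributed as $H_J$. Fatou's lemma completes the proof. $\square$

Together the two lemmas give the main result.

**2.3 Theorem** Let $K$ be a closed convex cone in $R^n$ and let $T$ be a Borel subset of $S^{n-1}$. Then (1.1) holds. If $K$ is not a subspace, then more precisely
$$P(QK\text{ meets }T)\ \ge\ \sum_{k=1}^nh_k(K)P(H_k\text{ meets }T)\ \ge\ \sum_{k=0}^nv_k(K)P(L_k\text{ meets }T).\tag{2.5}$$

**Proof** For a subspace, (1.1) is an identity. Assume that $K$ is not a subspace.

We begin with the second inequality. A hyperplane $L_{k-1}$ of $L_k$ divides it into two closed halves. If $T$ meets $L_k$ it meets at least one half, and if it meets $L_{k-1}$ it meets both. Hence
$$2P(H_k\text{ meets }T)\ge P(L_k\text{ meets }T)+P(L_{k-1}\text{ meets }T).$$
Multiply by $h_k/2$, sum over $k$, and use (1.4).

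The first inequality holds for $K$ as in (2.2) and open $T$, by Lemmas 2.1 and 2.2 and the fact that $Q^T$ has the law of $Q$. For such $K$ it extends to compact $T$. Indeed, apply it to the open $\varepsilon$-neighborhoods of $T$. By compactness, the events that $QK$ meets these neighborhoods decrease to the event that $QK$ meets $T$.

Now keep $T$ compact and let $K$ be general. Take a dense sequence $a_1,a_2,\dots$ in the relative interior of $K^*$, and put
$$K_m:=\{x\mid a_i^Tx\ge0,\ i\le m\}.$$
There is an $x_0\in K\setminus(-K)$. The function $a\mapsto a^Tx_0$ is nonnegative and not identically zero on $K^*$, so $a_i^Tx_0>0$ for all $i$. Thus each $K_m$ satisfies (2.2). The $K_m$ decrease to $K$, so $h_k(K_m)\to h_k(K)$. By compactness, $P(QK_m\text{ meets }T)\to P(QK\text{ meets }T)$. This proves the first inequality for compact $T$.

Finally, by Choquet's capacitability theorem, the probability that a random compact set meets a Borel set $T$ is well defined and is the supremum of the corresponding probabilities over compact subsets of $T$. The inequality therefore holds for Borel $T$. $\square$

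In particular, suppose that $L_k$ meets $T$ with probability at least $1-\varepsilon$ and that $\delta(K)\ge k+t$ with $t\ge0$. By (1.1) and (1.2), $QK$ meets $T$ with probability at least $(1-\varepsilon)(1-e^{-t^2/4n})$. So an existence theorem for random subspaces carries over to every randomly rotated convex cone of slightly larger statistical dimension. We give three applications.

**2.4 Corollary** Let $f:R^n\to R$ be continuous and let $K$ be a closed convex cone. For every real $s$,
$$P\Big(\inf_{QK}f<s\Big)\ \ge\ \sum_kv_k(K)\,P\Big(\inf_{L_k}f<s\Big).$$

**Proof** If $f(0)<s$, both sides equal one. Otherwise take $T=\{x/\|x\| \mid f(x)<s\}$ in (1.1). $\square$

**2.5 Corollary** Let $T\subset S^{n-1}$ be compact, let $K$ be a closed convex cone in $R^m$, and let $\Gamma_r$ be an $r\times n$ standard Gaussian matrix. Then
$$P(\Gamma_mx\in K\text{ for some }x\in T)\ \ge\ \sum_{k=0}^mv_k(K)\,P(\Gamma_{m-k}x=0\text{ for some }x\in T).$$

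**Proof** Fix $\Gamma_m$ and take $Q$ and $L_k$ in $R^m$. Then (1.1) holds with $\Gamma_mT$ in place of $T$. If $0\in\Gamma_mT$ both sides equal one, and otherwise we project $\Gamma_mT$ radially to the sphere. Now average over $\Gamma_m$. The matrix $Q^T\Gamma_m$ has the law of $\Gamma_m$, and $\Gamma_mx\in L_k$ is a system of $m-k$ independent Gaussian equations. $\square$

**2.6 Corollary** Let $\Phi:S^{n-1}\to R^m$ be continuous and odd, with $m<n$. Let $K$ be a closed convex cone that is not a subspace. Then $\Phi$ has a zero in $QK$ with probability at least $\gamma_m(K)$. Equality holds when $\Phi$ is linear of rank $m$.

**Proof** By the Borsuk–Ulam theorem, $T=\Phi^{-1}(0)$ meets every subspace of dimension $k>m$. Since $T=-T$, it meets every half-subspace of that dimension. By (2.5) the probability is at least $\sum_{k>m}h_k=\gamma_m$. The linear case is the definition of $\gamma_m$. $\square$

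For a circular cone of half-angle $r<\pi/2$, Corollary 2.6 says that the $r$-neighborhood of $\Phi^{-1}(0)$ has at least the volume of the $r$-neighborhood of a great subsphere of codimension $m$. This is the odd-map form of Gromov's waist inequality [7]. The corollary allows any convex shape in place of the ball.

The following example shows that (1.1) cannot be reversed, even up to a constant, without an assumption on $T$.

**2.7 Example** Let $K=R^n_+$, and let $T$ be a finite set so dense in the sphere that every rotated orthant meets it. The left side of (1.1) is $1$. Almost surely $L_k$ misses $T$ for $k<n$, so the right side is $v_n(K)=2^{-n}$.

## 3. CHARACTERIZATION OF POSITIVE DEFINITENESS ON RANDOMLY ROTATED CONES

We now take $T=\{x\in S^{n-1}\mid x^TAx\le0\}$. In this case (1.1) has a converse, because every local minimizer of a Rayleigh quotient on a subspace is global. The proof averages face by face, as in the polyhedral proofs of the kinematic formula [1].

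**3.1 Theorem** Let $A$ be a symmetric $n\times n$ matrix, let $K$ be a closed convex cone, and put
$$p:=\sum_kv_k(K)\,P(A\text{ is not positive definite on }L_k).$$
Then
$$p\ \le\ P(A\text{ is not positive definite on }QK)\ \le\ 2p.$$

**Proof** The lower bound is (1.1).

For the upper bound, suppose first that $K$ is polyhedral and that $A$ has distinct eigenvalues. Let $k\ge1$. Almost surely the compression of $A$ to $L_k$ has distinct eigenvalues, since its discriminant is an analytic function on the Grassmannian that is nonzero at an invariant subspace. If $k<n$, then almost surely $L_k$ contains no eigenvector of $A$.

For such a subspace $L$, let $\lambda_L$ be the least eigenvalue of the compression and let $\pm x_L$ be its unit eigenvectors. Put $w_L:=Ax_L-\lambda_Lx_L\in L^\perp$. Then $w_L\ne0$ if $k<n$.

For a face $F$ of $K$ let $F':=K^*\cap F^\perp$. Let $\beta(F)$ and $\beta(F')$ be the Gaussian measures of $F$ in $\operatorname{span}F$ and of $F'$ in $F^\perp$. By Moreau's decomposition,
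$$v_k(K)=\sum_{\dim F=k}\beta(F)\beta(F').\tag{3.1}$$

Suppose that $A$ is not positive definite on $QK$, and let $x$ minimize $x^TAx$ over the unit vectors of $QK$. It lies in the relative interior of some face $QF$. Put $L:=\operatorname{span}QF$. Then $x$ is a local minimizer on the unit sphere of $L$, so $x=\pm x_L$ and $\lambda_L\le0$. First order optimality on $QK$ gives $Ax-\lambda_Lx\in QK^*$. Hence
$$\lambda_L\le0,\quad\text{and for one choice of sign,}\quad \pm(x_L,w_L)\in QF\times QF'.\tag{3.2}$$

Fix $F$. Multiply $Q$ on the right by an independent Haar element of $O(\operatorname{span}F)\times O(F^\perp)$. This changes neither the law of $Q$ nor the subspace $L$. It rotates $QF$ in $L$ and $QF'$ in $L^\perp$ independently and uniformly. Given $L$, each sign in (3.2) therefore succeeds with probability $\beta(F)\beta(F')$. Summing over the faces and using (3.1) gives the bound $2p$.

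In general, choose matrices $A_j$ with distinct eigenvalues that increase to $A$, with $A-A_j$ positive definite. Choose increasing polyhedral cones $K_i$ whose union is dense in $K$. If $A$ is not positive definite on $QK$, then the form of $A_j$ takes a negative value on $QK$, and hence on $QK_i$ for all large $i$. By the case already proved and the continuity of $v_k$,
$$P(A\text{ is not positive definite on }QK)\le2\sum_kv_k(K)P(A_j\text{ is not positive definite on }L_k).$$
As $j\to\infty$, the events on the right decrease to the corresponding events for $A$. $\square$

**3.2 Example** Both constants are attained. The lower bound is an equality for a subspace. For the upper bound, let $A$ be positive semidefinite of rank $n-1$, and let $K$ be pointed with nonempty interior. Then $p=v_n(K)$, while $QK$ contains one of the two unit vectors of $\ker A$ with probability $2v_n(K)$.

Theorem 3.1 reduces the question of positive definiteness to subspaces. These are treated in Lemma A.1 of the Appendix, and we obtain the following characterization.

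**3.3 Theorem** There are absolute constants $c,C>0$ with the following property. For every symmetric $n\times n$ matrix $A$, every closed convex cone $K$ in $R^n$ and every $t\ge0$:

(a) If $\delta(K)\le\kappa(A)-t$, then $A$ is positive definite on $QK$ with probability at least $1-Ce^{-ct^2/n}$.

(b) If $\delta(K)\ge\kappa(A)+t$, then $A$ is positive definite on $QK$ with probability at most $Ce^{-ct^2/n}$.

**Proof** In case (a), split the sum defining $p$ at $k=\kappa(A)-t/2$. The terms with larger $k$ contribute at most $e^{-t^2/16n}$ by (1.2). The others are bounded by Lemma A.1(a) with $t/2$ in place of $t$. Now apply the upper bound of Theorem 3.1.

In case (b), the lower bound of Theorem 3.1 shows that the probability is at most
$$\sum_kv_k(K)P(A\text{ is positive definite on }L_k).$$
Split this sum at $k=\kappa(A)+t/2$, and use (1.2) and Lemma A.1(b). $\square$

**3.4 Example** Let $A$ have $r$ eigenvalues equal to $1$ and $q=n-r$ eigenvalues equal to $-1$, where $r\ge q\ge1$. Then
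$$\kappa(A)=\sup_{\theta>1}\Big(\frac r{\theta+1}-\frac q{\theta-1}\Big)=\tfrac12(\sqrt r-\sqrt q)^2 .$$
Thus when one tenth of the eigenvalues are negative, the threshold is $\delta(K)=n/5$, whatever the shape of $K$.

Applying Theorem 3.3 to $A-sI$ evaluates a nonconvex program over the rotated cone.

**3.5 Corollary** Let $A$ be symmetric with least eigenvalue $\lambda_{\min}$. For $0<d<n$ put
$$\ell(d):=\sup_{z<\lambda_{\min}}\Big(z+\frac{n-d}{\operatorname{tr}(A-zI)^{-1}}\Big).$$
Let $K$ be a closed convex cone with $\delta=\delta(K)$, and let $0<t<\min(\delta,n-\delta)$. With probability at least $1-2Ce^{-ct^2/n}$,
$$\ell(\delta+t)\ \le\ \min\{x^TAx\mid x\in QK,\ \|x\|=1\}\ \le\ \ell(\delta-t).$$

**Proof** We claim that $\kappa(A-sI)>d$ if and only if $s<\ell(d)$. Both statements hold when $s<\lambda_{\min}$. When $s\ge\lambda_{\min}$, the substitution $\theta=s-z$ gives
$$\kappa(A-sI)=\sup_{z<\lambda_{\min}}\big(n-(s-z)\operatorname{tr}(A-zI)^{-1}\big),$$
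which proves the claim. Apply Theorem 3.3(a) to $A-sI$ with $s$ increasing to $\ell(\delta+t)$, and Theorem 3.3(b) with $s=\ell(\delta-t)$. $\square$

We return finally to [8]. There the conjugate cone is $K^A:=\{y\mid x^TAy\le0\ \forall x\in K\}$ for symmetric $A$. Positive definiteness on $K$ or on $K^A$ guarantees that every vector has a conjugate decomposition [8, Corollaries 2.2 and 2.7]. Theorem 3.3 tells when the first hypothesis holds, and it also settles the second.

**3.6 Corollary** Let $A$ be symmetric and nonsingular, let $K$ be a closed convex cone, and let $t\ge0$. The probability that $A$ is positive definite on $(QK)^A$ is at least $1-Ce^{-ct^2/n}$ if $\delta(K)\ge n-\kappa(A^{-1})+t$. It is at most $Ce^{-ct^2/n}$ if $\delta(K)\le n-\kappa(A^{-1})-t$.

**Proof** Since $(QK)^A=A^{-1}QK^\circ$, the event is that $A^{-1}$ is positive definite on $QK^\circ$. Apply Theorem 3.3, using $\delta(K^\circ)=n-\delta(K)$. $\square$

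## Appendix

Part (a) of the following lemma is an application of Gordon's escape theorem. For part (b) we use Theorem 3.1 in the opposite direction, passing from a circular cone to a subspace.

**A.1 Lemma** There are absolute constants $c,C>0$ such that for every symmetric $n\times n$ matrix $A$, with $\kappa=\kappa(A)$, and every $t\ge0$:

(a) If $k\le\kappa-t$, then $P(A\text{ is not positive definite on }L_k)\le Ce^{-ct^2/n}$.

(b) If $k\ge\kappa+t$, then $P(A\text{ is positive definite on }L_k)\le Ce^{-ct^2/n}$.

**Proof** Call $\theta>0$ admissible if $A+\theta I$ is positive definite, and put $R_\theta:=\theta(A+\theta I)^{-1}$. Then
$$\inf_\theta\operatorname{tr}R_\theta=n-\kappa,\qquad x^TAx=\theta\,(x^TR_\theta^{-1}x-\|x\|^2).\tag{A.1}$$
By enlarging $C$, we may assume that $t$ exceeds any fixed multiple of $\sqrt n$.

(a) Let $T:=\{x\in S^{n-1}\mid x^TAx\le0\}$, which we may assume is nonempty. For $x\in T$ we have $x^TR_\theta^{-1}x\le1$, and so $g^Tx\le(g^TR_\theta g)^{1/2}$. Hence
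$$E\max_{x\in T}g^Tx\le\sqrt{n-\kappa}.$$
Realize $L_k$ as the kernel of an $r\times n$ standard Gaussian matrix $\Gamma$, where $r=n-k$. Gordon's inequality [6] gives
$$E\min_{x\in T}\|\Gamma x\|\ \ge\ \sqrt{r-1}-E\max_{x\in T}g^Tx\ \ge\ \frac{t-1}{2\sqrt n}.$$
The minimum is a 1-Lipschitz function of $\Gamma$. By Gaussian concentration it vanishes with probability at most $e^{-(t-1)^2/8n}$.

(b) If $A$ is positive semidefinite, then $k>\operatorname{rank}A$ and $L_k$ contains a nonzero vector of $\ker A$. So assume that $\lambda_{\min}<0$.

The probability in question is the probability that $\Gamma^TA\Gamma$ is positive definite, where now $\Gamma$ is an $n\times k$ Gaussian matrix. Neither this probability nor $\kappa$ changes if $n$ zero rows and columns are appended to $A$. After doing so and renaming the dimension, we may assume that
$$\dim\ker A\ge n/2,\qquad 720\sqrt n\le t\le n.$$

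*Step 1: an auxiliary form.* Put $\eta:=t/(4n)$, and let $M$ be the positive part of $R_\theta-\eta I$. The continuous function $\theta\mapsto\operatorname{tr}(M^2-M)$ tends to $+\infty$ as $\theta\downarrow-\lambda_{\min}$, and to $-n\eta(1-\eta)$ as $\theta\to\infty$. Fix an admissible $\theta$ at which
$$\operatorname{tr}M^2=\operatorname{tr}M=:s.$$
Let $Y$ be the range of $M$ and let $N:=\dim Y$. The last equation implies $\|M\|\ge1$, and by the Cauchy–Schwarz inequality it implies $s\le N$. From (A.1), and because $R_\theta$ is the identity on $\ker A$,
$$s\ge n-\kappa-t/4\ge n-k+3t/4,\qquad s\ge3n/8,\qquad N\ge n/2.$$
Hence $L':=L_k\cap Y$ is a uniformly distributed subspace of $Y$, almost surely of dimension
$$k'=N-(n-k)\ge N-s+3t/4.$$
On $Y$ define $A':=M^{-1}-I$.

*Step 2: a circular cone.* Let $g$ be a standard Gaussian vector in $Y$. Let $K_g\subset Y$ be the circular cone with axis $g$ and half-angle $\alpha\in(0,\pi/2)$, where
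$$\cos^2\alpha=(s-t/4)/N.$$
We show that with probability at least $1/100$, the matrix $A'$ is not positive definite on $K_g$.

The variable $\zeta:=g^T(M^2-M)g$ has mean zero and variance at most $2\|M\|^2s$. Like every centered Gaussian quadratic form, it satisfies $E\zeta^4\le15(E\zeta^2)^2$. By Hölder's inequality, $E|\zeta|\ge(E\zeta^2/15)^{1/2}$. The positive and negative parts of $\zeta$ each have mean $E|\zeta|/2$. By the Cauchy–Schwarz inequality, each of the events $\zeta\ge0$ and $\zeta\le0$ therefore has probability at least $1/60$.

By Chebyshev's inequality, with probability at least $1-1/150$,
$$|\zeta|/\|M\|\le30\sqrt n,\qquad|g^TMg-s|\le30\sqrt n,\qquad\big|\|g\|^2-N\big|\le30\sqrt n.\tag{A.2}$$
So for either prescribed sign, with probability at least $1/100$ the variable $\zeta$ has that sign and (A.2) holds. There are two cases.

If $\|M\|<2$, prescribe $\zeta\ge0$ and take $x:=Mg$. Then $x^TA'x=-\zeta\le0$ and $\|x\|^2=g^TMg+\zeta$.

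If $\|M\|\ge2$, prescribe $\zeta\le0$. Obtain $x$ from $Mg$ by changing only its coordinate along a top eigenvector of $M$. Keep the sign of that coordinate and increase its square by $|\zeta|\,\|M\|/(\|M\|-1)$. Then $x^TA'x=0$ and $\|x\|^2=g^TMg+|\zeta|/(\|M\|-1)$.

In both cases,
$$g^Tx\ge g^TMg\ge s-30\sqrt n>0,\qquad \|x\|^2\le g^TMg+2|\zeta|/\|M\|\le s+90\sqrt n.$$
Therefore
$$\frac{(g^Tx)^2}{\|g\|^2\|x\|^2}\ \ge\ \frac{(s-30\sqrt n)^2}{(N+30\sqrt n)(s+90\sqrt n)}\ \ge\ \frac{s-180\sqrt n}{N}\ \ge\ \cos^2\alpha .$$
Thus $0\ne x\in K_g$ and $x^TA'x\le0$, as required.

*Step 3: from the cone to the subspace.* The cone $K_g$ is a uniformly rotated copy of a fixed circular cone $K_0\subset Y$. A vector $y$ orthogonal to the axis has $\|\Pi_{K_0}y\|=\|y\|\sin\alpha$, and the projection is 1-Lipschitz. Hence
$$\delta(K_0)\le(\sqrt N\sin\alpha+1)^2\le N-s+t/4+3\sqrt N\le k'-t/4 .$$
By (1.2), $P(V_{K_0}>k')\le1/400$. The probability that $A'$ fails to be positive definite on a random subspace is nondecreasing in the dimension. So Step 2 and the upper bound of Theorem 3.1 give
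$$P(A'\text{ is not positive definite on }L')\ \ge\ \tfrac1{200}-\tfrac1{400}=\tfrac1{400}.$$

*Step 4: concentration.* Define
$$\omega:=\min\{\operatorname{dist}(x,L')\mid x\in Y,\ \|x\|=1,\ x^TM^{-1}x\le1\}.$$
This is a 1-Lipschitz function, in the Hilbert–Schmidt norm, of the rotation of $Y$ that defines $L'$. Concentration on $SO(N)$ [10, Chapter 5] gives
$$P(|\omega-E\omega|\ge u)\le2e^{-c'Nu^2}$$
for an absolute constant $c'>0$. By Step 3, $P(\omega=0)\ge1/400$, and so $E\omega=O(N^{-1/2})$. Since $N\ge n/2$, it follows that $P(\omega\ge\eta)\le Ce^{-ct^2/n}$.

Suppose that $\omega<\eta$. Then there are unit vectors $x\in Y$ and $y\in L'$ with $x^TM^{-1}x\le1$ and $b^2>1-\eta^2$, where $b:=x^Ty$. On $Y$ we have $R_\theta=M+\eta I$. For $y=y_1+y_2$ with $y_1,y_2\in Y$, the Cauchy–Schwarz inequality gives
$$y^T(M+\eta I)^{-1}y\le y_1^TM^{-1}y_1+\|y_2\|^2/\eta .$$
Taking $y_1=bx/(1+\eta)$ yields
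$$y^TR_\theta^{-1}y\ \le\ \frac1\eta-\frac{b^2}{\eta(1+\eta)}\ <\ 1 .$$
By (A.1), $y^TAy<0$. Since $y\in L_k$, the matrix $A$ is not positive definite on $L_k$. $\square$

## References

1. D. Amelunxen and M. Lotz: "Intrinsic volumes of polyhedral cones: a combinatorial perspective", Discrete and Computational Geometry 58, 2017, 371-409.

2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp: "Living on the edge: phase transitions in convex programs with random data", Information and Inference 3, 2014, 224-294.

3. D. Amelunxen, M. Lotz and J. Walvin: "Effective condition number bounds for convex regularization", IEEE Transactions on Information Theory 66, 2020, 2501-2516.

4. B. Collins and C. Male: "The strong asymptotic freeness of Haar and deterministic matrices", Annales Scientifiques de l'École Normale Supérieure 47, 2014, 147-163.

5. O. Fujiwara, S.-P. Han and O. L. Mangasarian: "Local duality of nonlinear programs", SIAM Journal on Control and Optimization 22, 1984, 162-169.

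6. Y. Gordon: "On Milman's inequality and random subspaces which escape through a mesh in $R^n$", Lecture Notes in Mathematics 1317, Springer, Berlin, 1988, 84-106.

7. M. Gromov: "Isoperimetry of waists and concentration of maps", Geometric and Functional Analysis 13, 2003, 178-215.

8. S.-P. Han and O. L. Mangasarian: "Conjugate cone characterization of positive definite and semidefinite matrices", Computer Sciences Technical Report 471, University of Wisconsin, Madison, 1982.

9. M. B. McCoy and J. A. Tropp: "From Steiner formulas for cones to concentration of intrinsic volumes", Discrete and Computational Geometry 51, 2014, 926-963.

10. E. S. Meckes: "The random matrix theory of the classical compact groups", Cambridge University Press, Cambridge, 2019.

11. A. Montanari and E. Richard: "Non-negative principal component analysis: message passing algorithms and sharp asymptotics", IEEE Transactions on Information Theory 62, 2016, 1458-1484.

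12. J. R. Norris, L. C. G. Rogers and D. Williams: "Brownian motions of ellipsoids", Transactions of the American Mathematical Society 294, 1986, 757-765.

13. D. Ohmann: "Eine Verallgemeinerung der Steinerschen Formel", Mathematische Annalen 129, 1955, 209-212.

14. A. Pajor: "Sous-espaces $\ell_1^n$ des espaces de Banach", Hermann, Paris, 1985.

15. R. Schneider and W. Weil: "Stochastic and integral geometry", Springer, Berlin, 2008, Section 6.5.

16. D. Slepian: "The one-sided barrier problem for Gaussian noise", Bell System Technical Journal 41, 1962, 463-501.
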